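\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{corollary}[Thm]{Corollary}
\newtheorem{proposition}[Thm]{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{{\rm E}}

\begin{document}

\title{The Velocity Response of Multi-Carrier Agile Radar in Narrow Log-Concave Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hopping the carrier between pulses protects a radar against jamming, but hinders the cancellation of clutter that has a Doppler spread. We determine this cost, to exponential order, for a radar that sends $K$ out of $M$ carriers at random in each pulse, when each pulse survives jamming independently with probability $u$. The clutter is uniform in range and has a narrow, even, log-concave Doppler spectrum $S$, as in the Gaussian and exponential models. Thermal noise is assumed to be sufficiently weak. A fixed-frequency radar attains an improvement factor of $1/S(v)$ per pulse at Doppler $v$. We prove that the agile radar attains, on average, a weighted geometric mean of $1/S$. The weight has a closed form and depends on $v$ and $p=uK/M$, but not on $S$. It is a point mass at $|v|$ exactly when $|v|\le p/2$. For dwells of moderate length, all positive moments of the improvement factor obey a law of the same type. For such dwells and without jamming, we deduce the optimal tradeoff between hopping entropy and mean improvement in decibels, over all hopping strategies.
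\end{abstract}

\section{Introduction}
\label{sec:intro}

A radar in a contested environment must be hard to predict, and it must also detect moving targets in clutter. Frequency agile radar (FAR) meets the first need by changing its carrier at random \cite{Axelsson}. Huang \emph{et al.} \cite{Huang} introduced two extensions, called WMAR and CAESAR, that transmit several random carriers in every pulse. Their simulations show that the extra carriers restore detection in clutter when pulses are jammed, although a fixed-frequency radar still detects better. Their clutter is static, and their theory counts recoverable point scatterers.

Clutter from vegetation, sea and rain is not static. When it is spread over range, it is also uncorrelated between carriers, so each carrier must cancel it from an irregular subset of the pulses. Liu \emph{et al.} \cite{Liu} describe clutter suppression as a long-standing problem of such radars, and approximate the rank of the clutter covariance. A rank does not say how far the clutter can be suppressed at a given target velocity. For the standard Gaussian and exponential spectra \cite{Richards,Billingsley}, the covariance in fact has full rank.

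Here, we find the improvement factor $I_N$ of the optimum $N$-pulse processor at every target Doppler $v$. Let $p$ be the probability that a given carrier is received in a given pulse. For an even log-concave spectrum $S\approx e^{-tV}$, with $t$ large and $N\gg t$, we prove that
\begin{equation}
\label{eq:intro}
\log\frac{\E[I_N]}{N}=\int\log\frac{1}{S(\nu)}\,d\mu(\nu)+o(t).
\end{equation}
The probability measure $\mu$ is explicit and depends on $p$ and $v$ only. The optimum filter changes with the spectrum, as do the hopping patterns that dominate the mean, but the weight $\mu$ stays the same. Formula \eqref{eq:intro} takes the place of the classical value $1/S(v)$ of a fixed-frequency radar.

The law shows how many carriers are needed: the two exponents agree when $|v|\le p/2$, and otherwise $\mu$ is supported strictly below $|v|$. When $\log N=o(t)$, we obtain every positive moment of $I_N$ in the same form. In the absence of jamming, this gives the largest mean of $\log I_N$ that any hopping strategy with a prescribed entropy can reach. All these results concern the leading exponent as $t\to\infty$.

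Section~\ref{sec:model} sets up the model, and Section~\ref{sec:method} defines $\mu$ and constructs the filters. Section~\ref{sec:comparison} discusses earlier work. The law and its consequences are established in Section~\ref{sec:analysis} and evaluated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

We write $j=\sqrt{-1}$. A filter is a finitely supported sequence $c$, with response $\hat c(\nu)=\sum_n c_ne^{-2\pi j\nu n}$ on the circle $\mathbb T=[-\frac12,\frac12]$. We set
\begin{equation*}
\Lambda(\lambda)=\log(1-p+pe^{\lambda}),\quad D(\phi)=\sup_{\lambda\ge0}\{\lambda\phi-\Lambda(\lambda)\}.
\end{equation*}
Thus $D$ vanishes on $[0,p]$ and equals the binary relative entropy with respect to $p$ on $[p,1]$. The strip $\{s\in\mathbb C:|\im s|<\pi/2\}$ is denoted by $\Sigma$. Constants $C$ and $o(t)$ terms do not depend on $N$ or on the hopping pattern.

\section{Signal Model}
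\label{sec:model}

\subsection{Preliminaries of Multi-Carrier Agile Radar}

We use the model analyzed in \cite{Huang}, including its assumption of a small relative bandwidth. In each pulse $n\in\{0,\dots,N-1\}$, the radar transmits a uniformly random set of $K$ out of $M$ carriers. The pulse survives jamming with probability $u$ and is otherwise discarded. All these choices are independent.

Let $A_m$ be the set of surviving pulses that contain carrier $m$. Each pulse belongs to $A_m$ independently with probability
\begin{equation*}
p=uK/M,
\end{equation*}
and we assume $0<p<1$. After beamforming, a target with amplitude $\beta_0$, normalized range $r_0$ and Doppler $v$ gives the samples
\begin{equation}
\label{eq:samples}
Z_{m,n}=\beta_0e^{jr_0m}e^{2\pi jvn}+\Gamma_{m,n},\quad n\in A_m,
\end{equation}
where $\Gamma$ consists of main-beam clutter and noise. The antenna gain multiplies target and clutter equally. Hence \eqref{eq:samples} describes both WMAR and CAESAR, and $K=1$ gives FAR.

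\subsection{Clutter Model and Improvement Factor}

The normalized ranges of the clutter scatterers are uniform on $[0,2\pi)$ and independent of their velocities. Different carriers are then uncorrelated, as observed in \cite{Liu}:
\begin{equation*}
\E[\Gamma_{m,n}\Gamma^*_{m',n'}]=\delta_{mm'}\int_{\mathbb T}S(\nu)e^{2\pi j\nu(n-n')}d\nu .
\end{equation*}
The spectrum is known and normalized by $\int S=1$. The best linear processor has output signal-to-interference ratio $|\beta_0|^2I_N$, where
\begin{equation}
\label{eq:I}
I_N=\sum_{m=0}^{M-1}I(A_m),\quad I(A)=\sup_{{\rm supp}\,c\subset A}\frac{|\hat c(v)|^2}{\int|\hat c|^2S}.
\end{equation}
We call $I_N$ the improvement factor. In Gaussian interference it determines the optimum detection performance \cite{Brennan}.

We consider spectra $S=S_t$ that become narrow as $t\to\infty$:
\begin{equation}
\label{eq:V}
-t^{-1}\log S_t\to V\quad\text{uniformly on }[-\tfrac12,\tfrac12],
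\end{equation}
where $V$ is \emph{continuous, even and convex}. The normalization forces $V(0)=0$. A Gaussian spectrum of variance $1/t$ has $V=\nu^2/2$, and an exponential spectrum of scale $1/t$ has $V=|\nu|$. Aliasing does not change these limits, and neither does a noise floor below the minimum of the clutter spectrum. Corollary~\ref{cor:noise} allows stronger noise. By symmetry we take $0\le v\le\frac12$.

\section{Clutter Cancellation Method}
\label{sec:method}

A carrier cancels clutter well during a stretch of pulses in which it is used unusually often. We first describe the best density profile of such a stretch, and then a filter that exploits it.

\subsection{Density Profile and Doppler Weight}

Fix $\gamma>0$, which will be the order of a moment. For $0\le b<\pi/2$ and real $a,\sigma$, define
\begin{align}
g_b(a)&=\frac12\log\frac{\cosh a+\cos b}{\cosh a-\cos b},\notag\\
\phi_b(a)&=\Lambda'(2\gamma g_b(a))=\frac{pe^{2\gamma g_b(a)}}{1-p+pe^{2\gamma g_b(a)}},\notag\\
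\nu_b(\sigma)&=\frac1{2\pi}\int\phi_b(a)\sech(\sigma-a)\,da,\label{eq:nu}\\
\omega_b(\sigma)&=\frac{\cos b\cosh\sigma}{\pi(\sinh^2\sigma+\cos^2b)}.\notag
\end{align}
Here $g_b$ is the Green function of $\Sigma$ with pole $jb$, restricted to the real axis. The probability density $\omega_b$ is the harmonic measure from $jb$, summed over the two boundary lines.

For $p/2<v<\frac12$, choose $b\in(0,\pi/2)$ such that
\begin{equation}
\label{eq:b}
\int\phi_b(a)\,\omega_{\pi/2-b}(a)\,da=2v.
\end{equation}
A solution exists, since the left side tends to $1$ as $b\to0$ and to $p$ as $b\to\pi/2$. Any solution may be used; uniqueness will follow from Theorem~\ref{thm:main}. For $v=\frac12$ take $b=0$.

The \emph{Doppler weight} $\mu_\gamma$ is the law of $\nu_b(\sigma)$ when $\sigma$ has density $\omega_b$. For $v\le p/2$, we define $\mu_\gamma$ as the point mass at $v$. In all cases, $\nu_*$ is the largest point of its support.

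The next identity is the reason why one weight serves all spectra.

\begin{lemma}
\label{lem:identity}
Let $p/2<v<\frac12$. Then $p/2<\nu_b(\sigma)\le\nu_b(0)=\nu_*<v$. Let $z$ be analytic in $\Sigma$, real on $\mathbb R$, and bounded by $C(1+|s|)$. If $Y(\sigma)=\im z(\sigma+j\pi/2)$, then
\begin{equation}
\label{eq:identity}
\frac1{2\gamma}\int\Lambda(2\gamma g_b)z'\,da+2\pi v\im z(jb)=2\pi\int\nu_bY\omega_b\,d\sigma .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:identity}.
\end{proof}

\subsection{Filter Construction}
\label{subsec:filter}

Let $p/2<v<\frac12$, and suppose for now that $V$ is smooth and even on $\mathbb R$, with $V''>0$. Take a smooth even cutoff $\eta$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. For large $R$, put $\phi(a)=\phi_b(a)\eta(a/R)$, and define $\nu(\sigma)$ by \eqref{eq:nu} with $\phi$ in place of $\phi_b$. Set
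\begin{align*}
Y(\sigma)&=V'(\nu(\sigma))/(4\pi),\\
\ell(\sigma)&=2\pi\nu(\sigma)Y(\sigma)-V(\nu(\sigma))/2,\\
z(s)&=\frac1\pi\int Y(\sigma)\tanh(s-\sigma)\,d\sigma,\\
\Psi(s)&=\frac1\pi\int\ell(\sigma)\sech(s-\sigma)\,d\sigma .
\end{align*}
The function $z$ is increasing on $\mathbb R$. Move the time origin to the middle of the stretch, and define $a_n\in[-2R,2R]$ by $tz(a_n)=n$. This involves $O(t)$ pulses.

Divide these pulses into blocks whose lengths are of order $\sqrt t$. From a block of length $B$ that starts at $n$, select $\lfloor B\phi(a_n)\rfloor$ pulses of $A_m$. Let $\mathcal G$ be the event that every block contains enough of them, and let $A'$ be the selected set. For $n\in A'$, the filter coefficient is
\begin{equation}
\label{eq:filter}
c_n=2e^{-t\Psi(a_n)}\sech\frac{a_n}2\prod_{n'\in A'\setminus\{n\}}\coth\frac{a_n-a_{n'}}2 .
\end{equation}

\begin{lemma}
\label{lem:filter}
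For every $\epsilon>0$ and all large $R$, there are numbers $H$ and $J\ge0$ with
\begin{equation}
\label{eq:HJ}
2\gamma H-J\ge\gamma\int V\,d\mu_\gamma-\epsilon
\end{equation}
such that $\mathbb P(\mathcal G)\ge e^{-tJ-o(t)}$ and, on $\mathcal G$,
\begin{equation*}
|\hat c|\le Ce^{tV/2}\ \text{on }\mathbb T,\qquad|\hat c(v)|\ge e^{tH-o(t)}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

\section{Comparison to Related Work}
\label{sec:comparison}

\subsection{Agile Radar}

The guarantees in \cite{Huang,HuangCS} concern sparse scenes and do not cover a continuous clutter spectrum. The closest radar analysis is \cite{Liu}, which separates the carriers and estimates the rank of each block from its time-bandwidth product. Thornton \cite{Thornton} studies the velocity information of agile waveforms in white noise, and leaves clutter for later work. We know of no earlier formula for the exponent of \eqref{eq:I} under random hopping.

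\subsection{Random Sampling}

The value $p/2$ is the Nyquist frequency of the mean sampling rate, so a threshold there is suggested by classical density theory \cite{Landau}. That theory does not give the behavior beyond the threshold. Randomly erased Toeplitz matrices are studied in \cite{Tulino}. The conditioning of band-limited interpolation from random samples is studied in \cite{Nordio,Tucci,Haikin}. These works concern eigenvalues, whereas \eqref{eq:I} also depends on how the eigenvectors are aligned with a given tone.

Several of our tools are classical. The converse uses a pseudoanalytic extension \cite{Dynkin} and the similarity principle \cite{Vekua}. Its symmetrization step follows ideas of \cite{Baernstein,Alvino}; we prove the version needed here. Prescribing a conformal map through the boundary values of one coordinate, as in Subsection~\ref{subsec:filter}, is also the idea behind Gross's embedding \cite{Gross}.

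\section{Performance Analysis of Clutter Cancellation}
\label{sec:analysis}

\subsection{Preliminaries}

We first replace the clutter output power by a pointwise constraint. Define
\begin{equation*}
X(A)=\sup\big\{|\hat c(v)|:{\rm supp}\,c\subset A,\ |\hat c|\le e^{tV/2}\text{ on }\mathbb T\big\}.
\end{equation*}
Put $B=\lceil t^{3/4}\rceil$ and $L=B^2$.

\begin{lemma}
\label{lem:local}
Let $A\subset\{0,\dots,N-1\}$, and let $\mathcal J_1,\mathcal J_2,\dots$ be intervals at mutual distance at least $L$. Then
\begin{align}
I(A)&\le e^{o(t)}\sum_{-L<i<N}X(A\cap[i,i+L))^2,\label{eq:localup}\\
I(A)&\ge e^{-o(t)}\sum_iX(A\cap\mathcal J_i)^2.\label{eq:locallow}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The converse is a deterministic inequality, valid for every pattern and every filter. For $A\subset\{0,\dots,L-1\}$, let $\phi_A$ be the function whose value on each block $[iB,(i+1)B)$ is the fraction of the integers of that block that lie in $A$.

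\begin{lemma}
\label{lem:converse}
Let $p/2<v<\frac12$ and $\gamma>0$. For every $A\subset\{0,\dots,L-1\}$,
\begin{equation}
\label{eq:converse}
2\gamma\log X(A)\le\gamma t\!\int\! V d\mu_\gamma+\!\int\! D(\phi_A)\,dx+CB\log t .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\subsection{The Velocity Response}

The bounds of Lemmas~\ref{lem:filter} and \ref{lem:converse} match, which gives the main result.

\begin{Thm}
\label{thm:main}
Fix $M,K,u$ with $0<p<1$, and fix $v\in[0,\frac12]$. Let $S_t$ satisfy \eqref{eq:V} with $V$ continuous, even and convex. Let $t\to\infty$ and $N/t\to\infty$. Then
\begin{equation}
\label{eq:mean}
\frac1t\log\frac{\E[I_N]}N\to\int V\,d\mu_1 .
\end{equation}
If also $\log N=o(t)$, then for every $\gamma>0$,
\begin{equation}
\label{eq:moments}
\frac1{\gamma t}\log\E[I_N^\gamma]\to\int V\,d\mu_\gamma .
\end{equation}
\end{Thm}

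\begin{proof}
First let $p/2<v<\frac12$. A block contains exactly $i$ pulses of $A_m$ with probability at most $e^{-BD(i/B)}$. For a window of length $L$, it follows that
\begin{equation*}
\E\exp\Big(\int D(\phi_A)\Big)\le(B+1)^B=e^{o(t)}.
\end{equation*}
Lemma~\ref{lem:converse} now gives $\E[X^{2\gamma}]\le\exp(\gamma t\int Vd\mu_\gamma+o(t))$. Summing \eqref{eq:localup} over the carriers produces at most $M(N+L)$ terms. This proves the upper bounds in \eqref{eq:mean} and \eqref{eq:moments}.

For the lower bounds, approximate $V$ uniformly from below by a smooth even function with positive second derivative. By Lemma~\ref{lem:filter}, for each $\epsilon>0$ a window of length $O(t)$ satisfies
\begin{equation*}
\E[X^{2\gamma}]\ge\exp\Big(\gamma t\int Vd\mu_\gamma-\epsilon t-o(t)\Big).
\end{equation*}
The dwell contains at least $\max\{1,Ne^{-o(t)}\}$ such windows at mutual distance $L$, so \eqref{eq:locallow} applies.

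Next let $0<v<p/2$. The upper bounds follow from $X\le e^{tV(v)/2}$. For the lower bounds, build the filter with $\gamma=1$ and with some $p'<2v$ in place of $p$. As $p'\uparrow2v$, equation \eqref{eq:b} forces $b\to\pi/2$, and hence $\max\phi_b\to2v<p$. Under the true density $p$, the event $\mathcal G$ then has probability tending to one, by Chernoff's bound. Also, \eqref{eq:HJ} gives $2H\ge V(p'/2)-\epsilon$. Therefore, for every $\epsilon>0$, a window of length $O(t)$ satisfies
\begin{equation}
\label{eq:typical}
\mathbb P\big(X^2\ge e^{t(V(v)-\epsilon)}\big)\to1,
\end{equation}
and \eqref{eq:locallow} applies again.

Finally, modulating a filter shifts its response along $\mathbb T$. A change in $v$ therefore changes $t^{-1}\log I_N$ by at most the corresponding modulus of continuity of $V$, plus $o(1)$. This settles $v\in\{0,p/2,\frac12\}$, since the solutions of \eqref{eq:b} tend to zero as $v\to\frac12$.
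\end{proof}

The integrals in \eqref{eq:moments}, taken over all admissible $V$, determine $\nu_*=\nu_b(0)$. This quantity is strictly decreasing in $b$, so the solution of \eqref{eq:b} is unique.

The mean in \eqref{eq:mean} is also what a single long dwell achieves. Fix $t$, let $N\to\infty$, and apply the strong law of large numbers to the sums in Lemma~\ref{lem:local}. Almost surely, the lower and upper limits of $I_N/N$ are both $\exp(t\int Vd\mu_1+o(t))$. Shorter dwells behave as follows.

\begin{corollary}
\label{cor:carriers}
Assume the hypotheses of \eqref{eq:moments}. If $K\ge2Mv/u$, then $t^{-1}\log I_N\to V(v)$ in probability. If $K<2Mv/u$, then for every $\epsilon>0$, we have $t^{-1}\log I_N\le V(p/2)+\epsilon$ with probability tending to one.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:typical}, the bound $X\le e^{tV(v)/2}$ and Lemma~\ref{lem:local}. For the second, $\nu_*\le\nu_0(0)$, which tends to $p/2$ as $\gamma\to0$. Apply Markov's inequality to \eqref{eq:moments} with small $\gamma$.
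\end{proof}

Thus, when $V$ is strictly increasing on $[0,\frac12]$, the condition $K\ge2Mv/u$ is necessary and sufficient for keeping the fixed-frequency exponent. A long dwell does not lower this threshold, because $\nu_*<v$ whenever $v>p/2$.

\subsection{Optimal Hopping and Thermal Noise}

A radar with too few carriers can recover part of the loss by hopping less randomly. A \emph{hopping strategy} is any probability law on sequences of $N$ carrier sets of size $K$. It may have arbitrary memory and vary with time.

\begin{corollary}
\label{cor:entropy}
Assume the hypotheses of \eqref{eq:moments}, with $u=1$, and fix $\delta>0$. Among all hopping strategies with entropy at least $N\log\binom MK-\delta t$, the maximum of $t^{-1}\E[\log I_N]$ converges to
\begin{equation}
\label{eq:tradeoff}
\inf_{\gamma>0}\Big\{\int V\,d\mu_\gamma+\frac\delta\gamma\Big\}.
\end{equation}
\end{corollary}
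\begin{proof}
The constraint says that the relative entropy with respect to uniform hopping is at most $\delta t$. By the Gibbs variational principle and Lagrange duality, the maximum equals $\inf_\gamma\{F_t(\gamma)+\delta/\gamma\}$, where $F_t$ is the left side of \eqref{eq:moments}.

Since $I_N\ge1$, we have $F_t\ge0$, so $1/\gamma$ may be restricted to a bounded interval. Since $F_t$ is nondecreasing, rounding $1/\gamma$ up to a multiple of $\epsilon$ costs at most $\delta\epsilon$. Only finitely many values of $\gamma$ remain, and \eqref{eq:moments} applies to each.
\end{proof}

The law also tolerates noise that covers part of the clutter tails.

\begin{corollary}
\label{cor:noise}
Fix $v>0$ and $\gamma$, with $\gamma=1$ in the case of \eqref{eq:mean}. Theorem~\ref{thm:main} remains true for the spectrum $S_t+e^{-tn_0}$ provided that
\begin{equation*}
n_0\ge V(\nu_*)+V'_-(\nu_*)(\tfrac12-\nu_*),
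\end{equation*}
where $V'_-$ is the left derivative.
\end{corollary}
\begin{proof}
Let $V_1$ be the even function that equals $V$ on $[0,\nu_*]$ and follows its left tangent beyond $\nu_*$. Then $V_1\le\min\{V,n_0\}\le V$. The two convex functions $V_1$ and $V$ have the same integral, and $I_N$ is monotone in the spectrum.
\end{proof}

In this regime, the $K^2$ loss in signal-to-noise ratio of CAESAR relative to WMAR \cite{Huang} does not affect the exponent.

\section{Closed-Form Results}
\label{sec:examples}

The weight that governs the mean is elementary.

\begin{proposition}
\label{prop:closed}
Let $\gamma=1$ and $p/2<v\le\frac12$. Define $\alpha\in(0,\pi)$ by $\cos\alpha=(1-2p)\cos b$, and put $\kappa=2p(1-p)\cos b$. Then $b$ is determined by
\begin{equation}
\label{eq:bclosed}
2\pi v=\pi-b-(\pi-\alpha)(1-2p)\frac{\sin b}{\sin\alpha},
\end{equation}
and $\nu_b(\sigma)$ equals
\begin{equation}
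\label{eq:nuclosed}
\frac p2+\frac\kappa\pi\cdot\frac{\sigma\sinh\sigma+(\pi-\alpha)\cot\alpha\cosh\sigma-\frac\pi2\cos\alpha}{\sinh^2\sigma+\cos^2\alpha}.
\end{equation}
For exponential clutter, the limit in \eqref{eq:mean} is
\begin{equation}
\label{eq:expclosed}
\int\nu\,d\mu_1=\frac{(\pi-b)^2-(\pi-\alpha)^2+4\pi vb}{2\pi^2}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

Consider $v=\frac12$, and express each exponent as a fraction of the fixed-frequency exponent $V(\frac12)$. In exponential clutter, a long dwell retains the fraction $1-(1-\alpha/\pi)^2$. For small $p$ this is about $4\sqrt p/\pi$, while a typical dwell with $\log N=o(t)$ retains at most $p$. Table~\ref{tbl} lists the values for $M=4$, the number of carriers simulated in \cite{Huang}.

\begin{table}[t]
\centering
\caption{Retained fraction of the exponent in exponential clutter, for $M=4$, $u=1$, $v=1/2$}
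\label{tbl}
\begin{tabular}{c|c|c|c}
\hline
Dwell & $K=1$ & $K=2$ & $K=3$\\
\hline\hline
$\log N=o(t)$, typical & $\le1/4$ & $\le1/2$ & $\le3/4$\\
\hline
$N\to\infty$ first & $5/9$ & $3/4$ & $8/9$\\
\hline
\end{tabular}
\end{table}

For $p=v=\frac12$, formula \eqref{eq:nuclosed} becomes $\frac14+\sigma/(2\pi\sinh\sigma)$. Its second moment under $\omega_0$ is $\frac1{16}+\frac1{4\pi}$. In Gaussian clutter, a long dwell with two out of four carriers therefore retains the fraction $\frac14+\frac1\pi\approx0.57$.

\section{Conclusion}
\label{sec:conclusion}

In narrow, even, log-concave clutter with weak noise, random hopping replaces the fixed-frequency response $1/S(v)$, to exponential order, by a geometric mean of $1/S$. The weight is the same for all such spectra. The law gives the number of carriers needed to keep the fixed-frequency exponent and, without jamming, the best exchange of hopping entropy for cancellation. Subexponential factors, spectra that are not log-concave, and noise above the level in Corollary~\ref{cor:noise} are not treated here.

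\appendices

\section{Proof of Lemma~\ref{lem:identity}}
\label{app:identity}

Let $\phi$ be either $\phi_b$ or its truncation from Subsection~\ref{subsec:filter}, and let $\nu(\sigma)$ be the corresponding function \eqref{eq:nu}. Define
\begin{equation}
\label{eq:Theta}
\Theta(s)=\frac j\pi\int\frac{\phi(a)}{\sinh(s-a)}\,da,\quad0<\im s<\pi .
\end{equation}
The function $\phi-\phi(\infty)$ is smooth and decays exponentially with its derivatives. Hence $\Theta$ is bounded and smooth up to the real axis. Plemelj's formula and direct substitution give
\begin{gather*}
\re\Theta=\phi\text{ on }\mathbb R,\qquad\Theta(\sigma+j\pi/2)=2\nu(\sigma),\\
\Theta(j\beta)=\textstyle\int\phi\,\omega_{\pi/2-\beta},\quad0<\beta\le\pi/2 .
\end{gather*}

Now $\phi$ is a constant plus a positive mixture of indicators of intervals $[-a,a]$. The transform \eqref{eq:Theta} preserves constants, and maps such an indicator to
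\begin{equation*}
\frac j\pi\log\frac{\sinh s+\sinh a}{\sinh s-\sinh a}.
\end{equation*}
This has positive imaginary part when $\re\sinh s>0$. When $\sinh s=j\tau$, it equals $\frac2\pi\arctan(\tau^{-1}\sinh a)$. Taking $\tau=\sin\beta$ and $\tau=\cosh\sigma$, we obtain, for $\sigma>0$ and $0<\beta<\pi/2$,
\begin{equation}
\label{eq:signs}
\im\Theta(\sigma+j\beta)>0,\quad\frac d{d\beta}\Theta(j\beta)<0,\quad\nu'(\sigma)<0 .
\end{equation}
For $\phi=\phi_b$, equation \eqref{eq:b} says that $\Theta(jb)=2v$. Together with $\phi_b>p$, this proves the first claim.

The derivative of $g_b$ continues meromorphically as
\begin{equation*}
g_b'(s)=-\frac{\cos b\sinh s}{\cosh^2s-\cos^2b}.
\end{equation*}
It decays exponentially and satisfies $g_b'(\sigma+j\pi/2)=j\pi\omega_b(\sigma)$. Its only pole in $0\le\im s\le\pi/2$ is at $jb$, with residue $-\frac12$. Integrate $z\Theta g_b'$ around this strip and take real parts:
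\begin{equation*}
\int z\phi_bg_b'\,da+2\pi\int Y\nu_b\omega_b\,d\sigma=2\pi v\im z(jb).
\end{equation*}
The boundary values of $z$ exist almost everywhere, and dominated convergence justifies their use. Since $2\gamma\phi_bg_b'=(\Lambda(2\gamma g_b))'$, integration by parts gives \eqref{eq:identity}. \qed

\section{Proof of Lemma~\ref{lem:filter}}
\label{app:filter}

\subsubsection{Probability of the pattern}
A binomial variable with parameters $B,p$ is at least $i$ with probability at least $e^{-BD(i/B)}/(B+1)$. Multiplying over the blocks gives the probability bound, with
\begin{equation*}
J=\int D(\phi)z'\,da .
\end{equation*}
On $\mathcal G$, the measure $t^{-1}\sum_{n\in A'}\delta_{a_n}$ converges weakly to $\phi z'\,da$, uniformly over the possible selections.

\subsubsection{Clutter response}
The function $Y$ is smooth, positive and even, and decays exponentially with its derivatives. By \eqref{eq:signs}, $Y'<0$ on $(0,\infty)$. The functions $z$ and $\Psi$ are bounded and analytic in $\Sigma$, and smooth up to its boundary. On the lines $\im s=\pm\pi/2$ they satisfy $\im z=\pm Y$ and $\re\Psi=\ell$.

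The coefficients \eqref{eq:filter} are the residues of
\begin{equation*}
Q(s)=e^{-t\Psi(s)}\sech\frac s2\prod_{n\in A'}\coth\frac{s-a_n}2 .
\end{equation*}
Therefore
\begin{equation}
\label{eq:contour}
\hat c(\xi)=\frac1{2\pi j}\oint_{\partial\Sigma}Q(s)e^{-2\pi j\xi tz(s)}\,ds .
\end{equation}
Each $\coth$ factor has modulus one on $\partial\Sigma$. Convexity of $V$ gives $2\pi|\xi|Y-\ell\le V(\xi)/2$. Hence $|\hat c(\xi)|\le Ce^{tV(\xi)/2}$.

\subsubsection{Target response}
Let $\Theta$ be the transform \eqref{eq:Theta} of the truncated profile. For $0\le\im s\le\pi/2$ put
\begin{equation*}
w(s)=\ell(0)+\pi\im\int_{j\pi/2}^s\Theta\,dz .
\end{equation*}
On the upper line, $dw=2\pi\nu\,dY=d\ell$, so $w=\ell$ there. On $\mathbb R$, its upward normal derivative is $\pi\phi z'$. The even extension of $w$ to $\Sigma$ is bounded, so its Riesz decomposition is
\begin{equation}
\label{eq:riesz}
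w(s)=\re\Psi(s)+\int\log\Big|\tanh\frac{s-a}2\Big|\,\phi(a)z'(a)\,da .
\end{equation}

Put $h=2\pi v\im z-w$. By \eqref{eq:riesz}, the integrand of \eqref{eq:contour} at $\xi=v$ has modulus $|\sech(s/2)|e^{th(s)+o(t)}$, uniformly for $b/2\le\im s\le\pi/2$. Moreover,
\begin{equation}
\label{eq:dh}
dh=\pi\im[(2v-\Theta)\,dz].
\end{equation}
For large $R$, \eqref{eq:signs} gives a unique $b'\in(0,\pi/2)$ with $\Theta(jb')=2v$, and $b'\to b$ as $R\to\infty$. Set $H=h(jb')$ and $y_0=\im z(jb')$.

We now find a contour on which $h$ is largest at $jb'$. For $0<\beta<\pi/2$, the function $\im z(\sigma+j\beta)$ is the convolution of $Y$ with an even decreasing kernel. It has negative derivative for $\sigma>0$ and tends to zero at infinity. Since $\im z$ is harmonic and is maximal in $\sigma$ at zero, $\im z(j\beta)$ is convex in $\beta$. Its initial slope is positive, so $z'(j\beta)>0$. In particular, $jb'$ is a nondegenerate saddle of $h$.

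It also follows that the level set $\im z=y_0$ contains an arc from $jb'$ to the upper line, lying to the right of the imaginary axis. On this arc $z'\ne0$, so $dz$ is real and positive. Follow the arc, and then follow the upper line to $+\infty$. By \eqref{eq:signs} and \eqref{eq:dh},
\begin{align*}
dh&=-\pi\im\Theta\,dz<0&&\text{on the arc},\\
dh&=2\pi(v-\nu)\,dY<0&&\text{on the line}.
\end{align*}
The limit of $h$ at infinity is $V(0)/2$, which is therefore less than $H$.

Replace the upper line in \eqref{eq:contour} by this path and its mirror image. The lower line contributes at most $Ce^{tV(0)/2}$. Near $jb'$, the integrand is $\sech(s/2)e^{t\Phi_t(s)}$ with $\Phi_t$ analytic. After imaginary constants are removed, $\Phi_t$ converges uniformly there to an analytic function with real part $h$. Thus $\Phi_t$ has a single critical point near $jb'$, which tends to $jb'$, and its second derivative there has a nonzero limit. Moving the contour through this point, Laplace's method gives $|\hat c(v)|=e^{tH+o(t)}$.

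\subsubsection{Value of the exponent}
By \eqref{eq:riesz},
\begin{equation*}
H=2\pi vy_0+\int g_{b'}\phi z'\,da-\int\ell\,\omega_{b'}\,d\sigma .
\end{equation*}
The functions $Y$ and $\ell$, and $z'$ on $\mathbb R$, are bounded uniformly in $R$. Hence replacing $b'$ by $b$ and $\phi$ by $\phi_b$ changes the right side by $o(1)$ as $R\to\infty$. Also,
\begin{equation*}
D(\phi)\le D(\phi_b)=2\gamma g_b\phi_b-\Lambda(2\gamma g_b).
\end{equation*}
Applying \eqref{eq:identity} to $z$, we obtain
\begin{equation*}
2\gamma H-J\ge2\gamma\int(2\pi\nu_bY-\ell)\,\omega_b\,d\sigma-o(1).
\end{equation*}
As $R\to\infty$, we have $\nu\to\nu_b$ pointwise, so the bracket converges boundedly to $V(\nu_b)/2$. This proves \eqref{eq:HJ}. \qed

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Let $\psi_n=2^{1-L}\binom{L-1}n$ for $0\le n<L$. Then $|\hat\psi(\xi)|=|\cos\pi\xi|^{L-1}$ and $|\hat\psi'(\xi)|\le CL|\cos\pi\xi|^{L-2}$. Since $L/t\to\infty$ and $V$ is continuous on $\mathbb T$, we have, uniformly in $\nu$ and $\xi$,
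\begin{equation}
\label{eq:window}
\big(|\hat\psi|^2+|\hat\psi'|^2\big)(\nu-\xi)\le e^{tV(\nu)-tV(\xi)+o(t)}.
\end{equation}

Write a filter as $c=\sum_ic^i$, where $c^i_n=c_n\psi_{n-i}$, and put
\begin{equation*}
F_i(\nu)=e^{2\pi j\nu i}\,\widehat{c^i}(\nu)=\int\hat c(\xi)\hat\psi(\nu-\xi)e^{2\pi j\xi i}d\xi .
\end{equation*}
Parseval's identity in $i$ and \eqref{eq:window} give
\begin{equation*}
\sum_i\big(|F_i(\nu)|^2+|F_i'(\nu)|^2\big)\le e^{tV(\nu)+o(t)}\int|\hat c|^2S .
\end{equation*}
Let $E_i=\max_\nu|F_i(\nu)|e^{-tV(\nu)/2}$. Sobolev's inequality on each of $\lceil t\rceil$ equal arcs yields $\sum_iE_i^2\le e^{o(t)}\int|\hat c|^2S$. By the definition of $X$,
\begin{equation*}
|\hat c(v)|\le\sum_iE_i\,X(A\cap[i,i+L)).
\end{equation*}
The Cauchy--Schwarz inequality now proves \eqref{eq:localup}.

For \eqref{eq:locallow}, let $\tilde S=S*|\hat\psi|^2/\|\psi\|_2^2$. By \eqref{eq:window} and the concentration of this kernel, $\tilde S=e^{o(t)}S$. Since $\tilde S$ is a trigonometric polynomial of degree less than $L$, filters supported in different intervals $\mathcal J_i$ are orthogonal in $L^2(\tilde S)$. Their improvement factors therefore add, and each is at least $e^{-o(t)}X(A\cap\mathcal J_i)^2$. \qed

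\section{Proof of Lemma~\ref{lem:converse}}
\label{app:converse}

Let $c\ne0$ be supported in $A$, with $|\hat c|\le e^{tV/2}$. We associate a plane domain with $c$, symmetrize it, and apply Lemma~\ref{lem:identity} to its conformal map. Points of the plane are written $\zeta=x+jy$.

\subsubsection{Smoothing the pattern}
Put
\begin{equation*}
P(\zeta)=\prod_{n\in A}(\zeta-n),\quad U(\zeta)=\int\log|\zeta-x'|\,\phi_A(x')\,dx' .
\end{equation*}
The counting measure of $A$ and $\phi_A\,dx$ have equal mass, and their distribution functions differ by at most $B$. For $|y|\ge1$, the variation of $\log|\zeta-x'|$ on $[0,L]$ is at most $C\log t$. With $d=CB\log t$, integration by parts gives
\begin{equation}
\label{eq:disc}
\big|\log|P|-U\big|\le d\quad\text{for }|y|\ge1 .
\end{equation}
For $|y|<1$, we have $|P(\zeta)|\le|P(x+j)|$ and $U(\zeta)\ge U(x+j)-\pi$. After enlarging $d$, the inequality $\log|P|-U\le d$ therefore holds everywhere.

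\subsubsection{A subharmonic function}
Put $W(\nu)=(tV(\nu)+\nu^2)/2$ and
\begin{equation*}
\ell(y)=\max_{|\nu|\le\nu_*}\{2\pi\nu y-W(\nu)\}.
\end{equation*}
Then $\ell$ is even and convex, with $\ell(0)=0$. The maximizer $\xi(y)$ is Lipschitz, with $0\le\xi'\le2\pi$ and $\int\xi'\le1$. Define
\begin{equation*}
Q(\zeta)=\sum_nc_n\frac{e^{2\pi j\xi(y)(\zeta-n)}}{\zeta-n}.
\end{equation*}
Away from the poles, $\bar\partial Q=-\pi\xi'\,\hat c(\xi)e^{2\pi j\xi\zeta}$, and hence $|\bar\partial Q|\le\pi\xi'e^{-\ell}$.

We also have $|Q|e^{\ell}\le\sum|c_n|/{\rm dist}(\zeta,A)$. Thus the open set $O=\{|Q|e^{\ell}>t\}$, which includes the poles, lies in a disc of radius $e^{Ct}$. Let $f$ be the convolution of $1_O\,\bar\partial Q/Q$ with $1/(\pi\zeta)$. It is continuous, and
\begin{equation*}
|f(\zeta)|\le\frac2t\int\xi'(y')\,{\rm arsinh}\frac{e^{Ct}}{|y-y'|}\,dy'\le C .
\end{equation*}
By Weyl's lemma, $QPe^{-f}$ is analytic in $O$.

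Put $h=\log|QPe^{-f}|-U+\ell$. For a suitable $\tau\le CB\log t$, we have $h\le\tau-1$ outside $O$. Define
\begin{equation*}
k(\zeta)=\max\{0,\ h(\zeta)-\tau,\ h(\bar\zeta)-\tau\}.
\end{equation*}
This function is continuous and has compact support. Let $\mathcal P_r$ denote averaging over discs of radius $r$. The set $\{h\ge\tau\}$ is compact in $O$, so for all small $r$,
\begin{equation}
\label{eq:submean}
k-\ell+U\le\mathcal P_r(k-\ell+U)\quad\text{on }\{k>0\}.
\end{equation}

\subsubsection{Symmetrization}
We claim that some $y_0\ge0$ satisfies
\begin{multline}
\label{eq:claim}
\max_xk(x+jy_0)-\ell(y_0)+2\pi vy_0\\
\le\int W\,d\mu_\gamma+\frac1{2\gamma}\int D(\phi_A)\,dx=:\Xi .
\end{multline}
If $k=0$, take $y_0=0$. Otherwise, every component of $\{k>0\}$ meets the real axis. Indeed, on any other component $k$ would be subharmonic with zero boundary values.

Let $k^\#$ be the symmetric decreasing rearrangement of $k$ on each horizontal line. It is continuous. By the preceding observation, $\Omega=\{k^\#>0\}$ is connected. It is also bounded, symmetric in both axes, and meets each horizontal line in an interval, so it is simply connected.

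Let $z:\Sigma\to\Omega$ be the conformal map with $z(0)=0$ and $z'(0)>0$, and write $z(jb)=jy_0$, where $y_0>0$. Let $g$ be the Green function of $\Omega$ with pole $jy_0$, extended by zero. If $\omega$ is the harmonic measure from $jy_0$, then $\Delta g=2\pi(\omega-\delta_{jy_0})$. Reflection in vertical lines and the maximum principle show that $g$ is even in $x$ and nonincreasing in $|x|$.

Fix a horizontal line. On it, choose a rearrangement $\tilde g$ of $g$ that vanishes where $k=0$ and is ordered like $k$, so that $\int\tilde gk\,dx=\int gk^\#dx$. The Riesz inequality \cite[Ch.~3]{LiebLoss} states that, for nonnegative functions, $\iint f_1(x)f_2(x-x')f_3(x')$ does not decrease when all three are replaced by their symmetric decreasing rearrangements. Applied to each horizontal chord of the disc, it gives $\int\tilde g\,\mathcal P_rk\,dx\le\int g\,\mathcal P_rk^\#dx$. Since $\ell$ depends only on $y$, inequality \eqref{eq:submean} yields
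\begin{equation}
\label{eq:line}
\int g\,(1-\mathcal P_r)(k^\#-\ell)\,dx\le\int\tilde g\,(\mathcal P_rU-U)\,dx .
\end{equation}

For any locally integrable $F$, we have $\mathcal P_rF-F=\frac{r^2}8\chi_r*\Delta F$, where $\chi_r$ is a radial probability density on the disc. Let $\bar\chi_r(y)$ be its marginal. On our line,
\begin{equation*}
\mathcal P_rU-U=\tfrac{\pi r^2}4\,\bar\chi_r(y)\,\tilde\phi(x),
\end{equation*}
where $\tilde\phi$ is an average of translates of $\phi_A$. The definition of $D$ gives $2\gamma\tilde g\tilde\phi\le\Lambda(2\gamma\tilde g)+D(\tilde\phi)$. By Jensen's inequality, the right side of \eqref{eq:line} is therefore at most
\begin{equation*}
\frac{\pi r^2}4\,\frac{\bar\chi_r(y)}{2\gamma}\Big[\int\Lambda(2\gamma g(x+jy))\,dx+\int D(\phi_A)\,dx\Big].
\end{equation*}

Integrate over $y$, and move $1-\mathcal P_r$ onto $g$ on the left side. Divide by $\pi r^2/4$ and let $r\to0$. Since $k^\#$ vanishes on $\partial\Omega$, we obtain
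\begin{multline*}
k^\#(jy_0)-\ell(y_0)+\int\ell\,d\omega\\
\le\frac1{2\gamma}\Big[\int\Lambda(2\gamma g(x))\,dx+\int D(\phi_A)\,dx\Big].
\end{multline*}
Let $Y(\sigma)=\im z(\sigma+j\pi/2)$. Conformal invariance gives $g(z(a))=g_b(a)$ and $\int\ell\,d\omega=\int\ell(Y)\omega_b\,d\sigma$. By \eqref{eq:identity}, the left side of \eqref{eq:claim} is thus at most
\begin{equation*}
\int\big(2\pi\nu_bY-\ell(Y)\big)\omega_b\,d\sigma+\frac1{2\gamma}\int D(\phi_A)\,dx .
\end{equation*}
Because $\nu_b\le\nu_*$, the definition of $\ell$ gives $2\pi\nu_bY-\ell(Y)\le W(\nu_b)$. This proves \eqref{eq:claim}.

\subsubsection{Recovering the target response}
Put $\xi_0=\xi(y_0)$ and $\theta=v-\xi_0$, so that $0<v-\nu_*\le\theta\le\frac12$. Define the rational function
\begin{equation*}
Q_0(\zeta)=\sum_n\frac{c_ne^{-2\pi j\xi_0n}}{\zeta-n}.
\end{equation*}
On the line $y=y_0$ we have $|Q_0|=|Q|e^{2\pi\xi_0y_0}$. There, \eqref{eq:claim} gives
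\begin{equation*}
\log|Q_0P|-U\le\Xi-2\pi\theta y_0+\tau+C .
\end{equation*}
The left side is subharmonic above this line and tends to $-\infty$ at infinity. Hence the bound also holds at $y_1=y_0+1$. By \eqref{eq:disc},
\begin{equation*}
\sup_x|Q_0(x+jy_1)|\le\exp(\Xi-2\pi\theta y_1+CB\log t).
\end{equation*}

The residue theorem gives
\begin{equation*}
\int Q_0(x+jy_1)e^{-2\pi j\theta x}dx=-2\pi j\,\hat c(v)e^{-2\pi\theta y_1}.
\end{equation*}
On this line, the real and imaginary parts of $Q_0$ are rational functions of degree at most $2L$. Their total variation is therefore at most $CL\sup|Q_0|$. One integration by parts now yields $\log|\hat c(v)|\le\Xi+CB\log t$, which is \eqref{eq:converse}. \qed

\section{Proof of Proposition~\ref{prop:closed}}
\label{app:closed}

Let $b>0$; the case $b=0$ follows by continuity. For $\gamma=1$ we have $\phi_b(a)=p+\kappa/(\cosh a-\cos\alpha)$. Define
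\begin{equation*}
G(\beta)=1-\frac\beta\pi-\Big(1-\frac\alpha\pi\Big)\frac{\sin\beta}{\sin\alpha},\quad T(\beta)=\frac{G(\beta)}{\cos\beta-\cos\alpha}.
\end{equation*}
Since $G(\alpha)=0$, the function $T$ is bounded and analytic on $0\le\re\beta\le\pi$. We claim that
\begin{equation}
\label{eq:Thetaclosed}
\Theta(j\beta)=p+\kappa\,[T(\beta)+T(\pi-\beta)].
\end{equation}
Both sides are bounded and analytic in this strip, real for real $\beta$, and invariant under $\beta\mapsto\pi-\beta$. The identities $G(\beta)+G(-\beta)=2$ and $G(\pi-\beta)+G(\pi+\beta)=0$ show that both have real part $\phi_b$ on $\re\beta=0$. They therefore coincide.

Taking $\beta=b$ in \eqref{eq:Thetaclosed} gives \eqref{eq:bclosed}, and taking $\beta=\pi/2+j\sigma$ gives \eqref{eq:nuclosed}. Finally,
\begin{align*}
\int\Lambda(2g_b)\,da&=\int_b^\alpha\!\!\int\frac{\sin\beta}{\cosh a-\cos\beta}\,da\,d\beta\\
&=(\pi-b)^2-(\pi-\alpha)^2,
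\end{align*}
so \eqref{eq:expclosed} is \eqref{eq:identity} with $z(s)=s$. \qed

\end{document}
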